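# Blameworthiness in Security Games with Mixed Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao axiomatized blameworthiness in abstract defender–attacker games. We interpret their modalities in the standard model of security games, where the defender randomly assigns identical guards to finitely many targets. Atomic statements compare expected payoffs with rational numbers, and all our languages include the necessity modality. If guards may be left idle, satisfiability is NP-complete for the defender's blameworthiness but undecidable for the attacker's, whose logic has no sound and complete effective axiomatization. It becomes $\Sigma_2^p$-complete when the number of guards is given. If no guard may be left idle and their number is unrestricted, the defender's logic is undecidable too. These results also hold for zero-sum games.

## 1 Introduction

This paper asks what happens to the logic of blameworthiness in security games when the defender may use *every* mixed strategy.

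Consider an airport with two terminals and one guard. The table shows the attacker's payoff, which is also the defender's loss.

| Attacked terminal | Guard absent | Guard present |
|---|---|---|
| $T_1$ | 100 | 0 |
| $T_2$ | 60 | 20 |

The defender chooses the probability with which each terminal is covered. The attacker learns these probabilities and picks a terminal. Let $\alpha$ denote her expected payoff. Coverage $(0.5,0.5)$ offers her 50 at $T_1$ and 40 at $T_2$, while coverage $(0.6,0.4)$ offers her 40 and 44.

Naumov and Tao (2020) write $\mathsf A\varphi$ if $\varphi$ holds although the attacker could have prevented it, and $\mathsf D\varphi$ for the same statement about the defender. In our example,
$$((0.5,0.5),T_1)\Vdash \mathsf D(\alpha\ge 45),\qquad ((0.5,0.5),T_2)\Vdash \mathsf A(\alpha<45).$$
Their modality $\mathsf N$ means "under all action profiles". They express $\mathsf D$ through $\mathsf A$ and $\mathsf N$, and they give a sound and complete system for the latter two.

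Their motivating example also concerns expected payoffs, but it restricts the defender to three mixed strategies. Their formal semantics treats actions and atomic statements as unstructured. Restoring the structure creates new laws. For instance,
$$\mathsf D(\alpha\ge45)\to\neg\mathsf N(\alpha\ne45)$$
fails if our defender has only the two strategies above. With all mixed strategies, it follows from the intermediate value theorem. Can all such laws be axiomatized?

We show that they cannot. We use the model of Kiekintveld et al. (2009), with finitely many targets and $m$ identical guards. The complexity of satisfiability is as follows, both for general and for zero-sum games.

| Guards deployed | Modalities | Satisfiability |
|---|---|---|
| at most $m$, with $m$ unrestricted | $\mathsf N,\mathsf A$ | undecidable (Theorem 2) |
| at most $m$, with $m$ unrestricted | $\mathsf N,\mathsf D$ | NP-complete (Theorem 3) |
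| at most $m$, with $m$ given | $\mathsf N,\mathsf A,\mathsf D$ | $\Sigma_2^p$-complete (Theorem 4) |
| exactly $m$, with $m$ unrestricted | $\mathsf N,\mathsf D$ | undecidable (Theorem 5) |

Responsibility based on the ability to prevent has also been studied in strategic games (Naumov and Tao 2019), extensive form games (Baier, Funke, and Majumdar 2021; Shi 2024), and probabilistic systems (Mu and Najib 2026). Godo and Marchioni (2014) give complete logics for expected payoffs in a given game. We know of no earlier study of satisfiability over the standard security game model. Our results relate to earlier ones in three ways.

1. The system of Naumov and Tao already proves every valid *scheme* (Theorem 1). Nevertheless, no effective extension of it proves exactly the valid statements about payoffs.
2. They conjectured that $\mathsf A$ is not expressible through $\mathsf D$ and $\mathsf N$. We confirm this (Corollary 1). The first two rows of the table show how large the gap is.
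3. Undecidability is known for randomized equilibria (Ummels and Wojtczak 2011) and for Strategy Logic (see Pshenitsyn 2026). Those results concern plays of infinite duration. Here each player moves once, and an optimal defense in any given game can be computed in polynomial time (Korzhyk, Conitzer, and Parr 2010).

## 2 Syntax and Semantics

Formulae are built from atoms using $\neg$, $\to$, $\mathsf N$, $\mathsf A$, and $\mathsf D$. The first definition is from Naumov and Tao (2020).

**Definition 1.** An *abstract game* consists of a set of actions $d$ of the defender, a nonempty set of responses $a$ to each $d$, and a truth value for each atom at each *profile* $(d,a)$. Boolean connectives have their usual meaning, and

1. $(d,a)\Vdash\mathsf N\psi$ if $\psi$ holds at every profile;
2. $(d,a)\Vdash\mathsf A\psi$ if $(d,a)\Vdash\psi$ and $(d,a')\nVdash\psi$ for some response $a'$ to $d$;
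3. $(d,a)\Vdash\mathsf D\psi$ if $(d,a)\Vdash\psi$ and, for some $d'$, we have $(d',a')\nVdash\psi$ for every response $a'$ to $d'$.

**Definition 2.** A *coverage game* consists of

1. a nonempty finite set $T$ of targets,
2. an integer number $m\ge1$ of guards,
3. for each $t\in T$, a strictly decreasing affine function $\alpha_t:[0,1]\to\mathbb R$ and a strictly increasing affine function $\delta_t:[0,1]\to\mathbb R$.

It is *zero-sum* if $\delta_t=-\alpha_t$ for all $t$. A *strategy* is a vector $c\in[0,1]^T$ with $\sum_t c_t\le m$.

Strategies are exactly the vectors of marginal probabilities of random sets of at most $m$ targets. If $t$ is attacked, the attacker expects $\alpha_t(c_t)$ and the defender expects $\delta_t(c_t)$.

We view a coverage game as an abstract game whose actions are the strategies and whose responses are the targets. The atoms are $\alpha\le r$, $\alpha<r$, $\delta\le r$, and $\delta<r$, with $r$ rational and written in binary. At profile $(c,t)$, the symbols $\alpha$ and $\delta$ denote $\alpha_t(c_t)$ and $\delta_t(c_t)$. We write $\Phi(\mathsf N,\mathsf A)$ for the language with these atoms and the listed modalities, and similarly for other lists.

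We use the abbreviations
$$\mathsf E\psi:=\neg\mathsf N\neg\psi,\qquad \mathsf R\psi:=\psi\wedge\neg\mathsf A\psi.$$
Modality $\mathsf R$, also used by Naumov and Tao, says that $\psi$ holds under every response to the current action. For a positive integer $g$, call $[3g,3g+2]$ *band* $g$, and let
$$\mathrm{in}_g:=(3g\le\alpha\le3g+2),\qquad \forall_g\psi:=\mathsf R(\mathrm{in}_g\to\psi),\qquad \exists_g\psi:=\neg\forall_g\neg\psi.$$
A target has *color* $g$ if $\alpha_t([0,1])$ lies in band $g$. The set of such targets is $T_g$.

**Lemma 1.** *If $\mathsf N(\mathrm{in}_1\vee\dots\vee\mathrm{in}_K)$ holds in a coverage game, then every target has one of the colors $1,\dots,K$.*

*Proof.* Since $m\ge1$, each target can receive any coverage in $[0,1]$. Thus the interval $\alpha_t([0,1])$ lies in the union of $K$ disjoint closed bands, and hence in one of them. ∎

In such a game, $\forall_g$ and $\exists_g$ quantify over $T_g$ with the strategy held fixed.

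Now fix a formula $\varphi$. The *cell* of a profile is the set of atoms of $\varphi$ true at it. The *menu* of an action $d$ is the set of cells of the profiles $(d,a)$. Menus are a version of the basic powers of van Benthem, Bezhanishvili, and Enqvist (2017).

An action is a *witness* for $\mathsf N\psi$ if $\psi$ fails under some response to it. It is a witness for $\mathsf D\psi$ if $\psi$ fails under every response to it. A *witness set* is a set of actions that contains a witness for each subformula $\mathsf N\psi$ or $\mathsf D\psi$ of $\varphi$ that has one.

**Lemma 2.** *Let $G$ and $G'$ be abstract games. Suppose that every menu of $G'$ occurs in $G$, and that $G$ has a witness set all of whose menus occur in $G'$. Then a profile of $G$ and a profile of $G'$ with the same menu and the same cell satisfy the same subformulae of $\varphi$.*

*Proof.* Use induction on subformulae. Atoms and Boolean connectives are immediate. If $d$ and $d'$ have the same menu, then each response to one is matched by a response to the other with the same cell. Together with the induction hypothesis, this settles the case $\mathsf A\psi$.

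It also shows that $d$ is a witness for $\mathsf N\psi$, or for $\mathsf D\psi$, exactly when $d'$ is. By the two assumptions, such a subformula has a witness in $G$ exactly when it has one in $G'$. This settles the remaining cases. ∎

In particular, the lemma applies to any two games with the same menus.

## 3 Axioms

Let $\vdash\chi$ denote provability in the system of Naumov and Tao (2020). For a formula $\chi$ over propositional variables, with modalities $\mathsf N$ and $\mathsf A$, they prove that $\vdash\chi$ if and only if $\chi$ holds at every profile of every abstract game. An *instance* of $\chi$ is the result of substituting formulae of $\Phi(\mathsf N,\mathsf A)$ for its variables.

**Theorem 1.** *If $\vdash\chi$, then all instances of $\chi$ are valid in all coverage games. If $\nvdash\chi$, then some instance fails in a zero-sum coverage game with one guard.*

*Proof.* The first statement follows from soundness.

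For the second, take an abstract game in which $\chi$ fails. Let $M_1,\dots,M_k$ be its menus with respect to $\chi$. Choose $n$ and surjections $e_i:\{1,\dots,n\}\to M_i$. Consider the zero-sum game with one guard, targets $1,\dots,n$, and $\alpha_j(\xi)=3j+2-2\xi$. Partition band 1 into nonempty intervals $J_1,\dots,J_k$ with rational endpoints. For each variable $p$, substitute
$$\bigvee_{i,j\,:\,p\in e_i(j)}\big(\exists_1(\alpha\in J_i)\wedge\mathrm{in}_j\big).$$
Give $p$ the truth values of this formula. A strategy $c$ with $\alpha_1(c_1)\in J_i$ then has menu $M_i$, and every $i$ occurs. By Lemma 2, formula $\chi$ fails under this valuation. Hence the instance fails. ∎

## 4 Undecidability

We encode Diophantine equations, representing each integer by a number of targets. A *system* is a nonempty finite set of equations of the forms
$$x=1,\qquad x=y,\qquad x+y=z,\qquad xy=z,$$
where the unknowns within each equation are distinct. Solvability of polynomial equations in positive integers is complete for the recursively enumerable (r.e.) sets (Matiyasevich 1970; see Davis 1973). Naming subterms and copying unknowns shows that the same holds for systems.

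### 4.1 Tasks and Prices

Divide colors $1,\dots,K$ into *main* and *slack* colors. Let $\mathrm{Frame}$ be the conjunction of

- $\mathsf N(\mathrm{in}_1\vee\dots\vee\mathrm{in}_K)$;
- $\mathsf E\,\mathrm{in}_g$, $\ \mathsf E\forall_g(\alpha>3g+1)$, and $\mathsf E\forall_g(\alpha<3g+1)$, for every color $g$;
- $\mathsf E\forall_g(\alpha\le3g)$, for every main color $g$.

In this subsection we assume that $\mathrm{Frame}$ holds.

**Lemma 3.** *The sets $T_g$ are nonempty and partition $T$. Each $t\in T_g$ has a unique* mark *$a_t\in(0,1)$ with $\alpha_t(a_t)=3g+1$. If $g$ is main, then $\alpha_t(\xi)\le3g$ exactly when $\xi=1$.*

*Proof.* The first statement follows from Lemma 1 and $\mathsf E\,\mathrm{in}_g$. Function $\alpha_t$ is strictly decreasing and takes values on both sides of $3g+1$, which gives the mark. For main $g$, it attains the bottom $3g$ of its band, and it can do so only at $\xi=1$. ∎

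Let $n_g=|T_g|$. Let $\sigma_g$, $\mu_g$, and $\nu_g$ be the sum, the minimum, and the maximum of the marks in $T_g$.

Each main color $g$ has five *tasks*. The truth of a task depends only on the coverage of $T_g$. Its *price* is the least total coverage of $T_g$ that makes it true, disregarding the budget $m$.

| Task | Formula | Meaning on $T_g$ | Price |
|---|---|---|---|
| $\mathrm{One}_g$ | $\exists_g(\alpha\le3g)$ | some $c_t=1$ | $1$ |
| $\mathrm{Num}_g$ | $\forall_g(\alpha\le3g)$ | all $c_t=1$ | $n_g$ |
| $\mathrm{Min}_g$ | $\exists_g(\alpha\le3g+1)$ | some $c_t\ge a_t$ | $\mu_g$ |
| $\mathrm{Sum}_g$ | $\forall_g(\alpha\le3g+1)$ | all $c_t\ge a_t$ | $\sigma_g$ |
| $\mathrm{Max}_g$ | $\mathrm{Sum}_g\wedge\mathrm{One}_g$ | all $c_t\ge a_t$, some $c_t=1$ | $\sigma_g+1-\nu_g$ |

A *term* $\tau$ is a task or a conjunction of two tasks of different colors. Its price $\mathrm{pr}(\tau)$ is the sum of the prices of its tasks. For a slack color $s$, define
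$$\mathrm{Bal}(\tau,s):=\mathsf E\big(\tau\wedge\forall_s(\alpha\le3s+1)\big)\wedge\neg\mathsf E\big(\tau\wedge\forall_s(\alpha<3s+1)\big).$$

**Lemma 4.** *$\mathrm{Bal}(\tau,s)$ holds if and only if $\mathrm{pr}(\tau)+\sigma_s=m$.*

*Proof.* Different colors have disjoint sets of targets, so the first $\mathsf E$-formula holds exactly when $\mathrm{pr}(\tau)+\sigma_s\le m$. The second requires $c_t>a_t$ throughout $T_s$. This set is nonempty and its marks are below 1. Hence the second $\mathsf E$-formula holds exactly when $\mathrm{pr}(\tau)+\sigma_s<m$. ∎

The *constraint* $\tau\approx\tau'$ is the formula $\mathrm{Bal}(\tau,s)\wedge\mathrm{Bal}(\tau',s)$, where $s$ is a slack color used for this constraint alone. By Lemma 4, it implies $\mathrm{pr}(\tau)=\mathrm{pr}(\tau')$.

### 4.2 Encoding a System

Constraints are linear. We obtain multiplication by forcing all marks of a color to coincide, so that their sum is a product.

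Given a system $\mathcal E$, take a main color for each unknown. Translate the linear equations as follows:
$$
\begin{array}{ll}
x=1: & \mathrm{Num}_x\approx\mathrm{One}_x,\\
x=y: & \mathrm{Num}_x\approx\mathrm{Num}_y,\\
x+y=z: & (\mathrm{Num}_x\wedge\mathrm{Num}_y)\approx\mathrm{Num}_z.
\end{array}
$$
For each equation $xy=z$, take two new main colors $g,h$ and six constraints:
$$\mathrm{Num}_g\approx(\mathrm{Num}_x\wedge\mathrm{One}_y),\qquad \mathrm{Num}_h\approx(\mathrm{Num}_y\wedge\mathrm{Num}_z),\tag{1}$$
$$\mathrm{Sum}_g\approx\mathrm{One}_g,\qquad \mathrm{Sum}_h\approx\mathrm{Num}_y,\tag{2}$$
$$(\mathrm{Max}_g\wedge\mathrm{Min}_h)\approx(\mathrm{Sum}_g\wedge\mathrm{One}_h),\qquad(\mathrm{Max}_h\wedge\mathrm{Min}_g)\approx(\mathrm{Sum}_h\wedge\mathrm{One}_g).\tag{3}$$
Let $\varphi_{\mathcal E}\in\Phi(\mathsf N,\mathsf A)$ be the conjunction of $\mathrm{Frame}$ and all these constraints.

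**Lemma 5.** *If $\varphi_{\mathcal E}$ holds in a coverage game, then the numbers $n_x$ solve $\mathcal E$.*

*Proof.* These numbers are positive by Lemma 3, and they satisfy the linear equations by Lemma 4.

Consider an equation $xy=z$. The first constraint in (3) gives $\sigma_g+1-\nu_g+\mu_h=\sigma_g+1$, so $\nu_g=\mu_h$. The second gives $\nu_h=\mu_g$. Thus
$$\mu_g\le\nu_g=\mu_h\le\nu_h=\mu_g,$$
and all marks in $T_g\cup T_h$ equal one number $a$. By (1) and (2),
$$a(n_x+1)=1,\qquad a(n_y+n_z)=n_y.$$
Therefore $n_y+n_z=n_y(n_x+1)$, that is, $n_z=n_xn_y$. ∎

**Lemma 6.** *If $\mathcal E$ has a solution in positive integers, then $\varphi_{\mathcal E}$ holds in a zero-sum coverage game.*

*Proof.* For $a\in(0,1/2]$, the function
$$\alpha(\xi)=3g+\frac{1-\xi}{1-a}\tag{4}$$
defines a target of color $g$ with mark $a$ and $\alpha(1)=3g$. We use only such targets, with $\delta=-\alpha$.

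Identify each unknown with its value. The color of $x$ gets $x$ targets with mark $1/2$. For an equation $xy=z$, color $g$ gets $x+1$ targets and color $h$ gets $y+z$ targets, all with mark $1/(x+1)$. The two terms of each constraint now have a common price $b>0$.

Let $m$ exceed the total number of targets of main colors, so that $m>b$ for every constraint. Give the slack color $s$ of the constraint $2m$ targets with mark $(m-b)/(2m)$. Then $\sigma_s=m-b<m$.

Formula $\mathrm{Frame}$ holds. Indeed, zero coverage is below every mark, any one main color can be covered fully, and any one slack color can be covered slightly beyond its marks. The constraints then hold by Lemma 4. ∎

### 4.3 Undecidability Theorem

**Theorem 2.** *Satisfiability of $\Phi(\mathsf N,\mathsf A)$ in coverage games is r.e.-hard. No logical system with an r.e. set of theorems is sound and complete for this language over coverage games. Both statements also hold for zero-sum coverage games.*

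*Proof.* By Lemmas 5 and 6, the map $\mathcal E\mapsto\varphi_{\mathcal E}$ reduces solvability to satisfiability in either class. Formula $\neg\varphi_{\mathcal E}$ is valid exactly when $\mathcal E$ is unsolvable, and the set of unsolvable systems is not r.e. ∎

## 5 Decidability

The reduction uses modality $\mathsf A$ and an unrestricted number of guards. In this section we show that both are necessary.

### 5.1 Preliminaries

Fix a formula $\varphi$, and let $Q$ be the set of rationals in its atoms. Extend $\alpha_t$ and $\delta_t$ affinely to $\mathbb R$ and write
$$\alpha_t^{-1}(r)=p+qr,\qquad\delta_t^{-1}(r)=p'+q'r.$$
We describe target $t$ by the vector $v_t=(p,q,p',q')$. Every vector with $q<0<q'$ describes a target. The zero-sum condition is linear: $p'=p$ and $q'=-q$.

The *breakpoints* of a target are $0$, $1$, and the expressions $p+qr$ and $p'+q'r$ for $r\in Q$. Its *shape* records which of $<$, $=$, $>$ holds between each two of them. The targets of one shape form a convex set, defined by polynomially many linear equations and strict inequalities. Shapes are sign patterns of $O(|Q|^2)$ affine functions on $\mathbb R^4$, so there are $O(|Q|^8)$ of them.

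The breakpoints lying in $[0,1]$ divide it into *pieces*, namely single points and open intervals, which we number from left to right. The cell of $(c,t)$ is determined by the shape of $t$ and the number of the piece containing $c_t$. For shape $S$, the left endpoint of piece $i$ is an affine function $\lambda_{S,i}(v_t)$.

A *plan* assigns to each target the number of one of its pieces, and so determines a menu. Its *cost* is the sum of the left endpoints of the assigned pieces. It is *feasible* if some strategy puts every target in its assigned piece. The menus of a game are exactly the menus of its feasible plans.

**Lemma 7.** *A plan that uses only single points is feasible exactly when its cost is at most $m$. Any other plan is feasible exactly when its cost is less than $m$.*

*Proof.* Necessity is clear. For sufficiency, cover each target at the left endpoint of its piece, adding a common small $\varepsilon>0$ if the piece is open. ∎

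### 5.2 The Defender's Blameworthiness

Let $\varphi\in\Phi(\mathsf N,\mathsf D)$. Take a nonempty set $\mathcal S$ of shapes and a set $B$ of subformulae of the form $\mathsf D\psi$. Let $P$ consist of the pairs $(S,i)$ where $S\in\mathcal S$ and $i$ numbers a piece of $S$. For each subformula $\psi$, define $[\psi]\subseteq P$ as follows.

- Atoms and Boolean connectives are evaluated at each pair.
- $[\mathsf N\psi]$ is $P$ if $[\psi]=P$, and is empty otherwise.
- $[\mathsf D\psi]$ is $[\psi]$ if $\mathsf D\psi\in B$, and is empty otherwise.

In a game, let $n_S$ be the number of targets of shape $S$, and let $w_S$ be the sum of their vectors.

**Lemma 8.** *One can compute in polynomial time a system $L(\mathcal S,B)$ of homogeneous weak and strict linear inequalities in $m$, $n_S$, and $w_S$ with the following property. A game whose set of shapes is $\mathcal S$ satisfies $L(\mathcal S,B)$ exactly when $B$ is the set of $\mathsf D$-subformulae that have a witness. In that case, $(c,t)\Vdash\psi$ exactly when the shape and piece of $(c,t)$ form a pair in $[\psi]$.*

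*Proof.* We associate a condition with each subformula $\mathsf D\psi$. If all pieces of some shape lie in $[\psi]$, it is the false condition $m<0$. Otherwise, let $i(S)$ be the first piece of $S$ outside $[\psi]$. The condition then says that the plan assigning $i(S)$ to every target of shape $S$ is feasible. The cost of this plan is
$$\sum_{S\in\mathcal S}n_S\,\lambda_{S,i(S)}(w_S/n_S),$$
a homogeneous linear expression. By Lemma 7, the condition is an inequality of the required kind. Put it in $L(\mathcal S,B)$ if $\mathsf D\psi\in B$, and put its negation there otherwise.

Suppose that $[\psi]$ correctly describes the truth of $\psi$. Then the condition holds exactly when $\mathsf D\psi$ has a witness. Indeed, a strategy realizing the plan is a witness. Conversely, a witness puts every target of shape $S$ in piece $i(S)$ or a later one, and lowering its coordinates realizes the plan.

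Every pair in $P$ occurs at some profile, because $m\ge1$. Hence the clause for $\mathsf N$ is also correct. Both statements now follow by induction on subformulae. ∎

**Theorem 3.** *Satisfiability of $\Phi(\mathsf N,\mathsf D)$ is NP-complete, both in coverage games and in zero-sum coverage games.*

*Proof.* Guess $\mathcal S$, as a list of orderings of the breakpoints, and guess $B$. Check that $[\varphi]\ne\varnothing$. Add to $L(\mathcal S,B)$ the conditions $m>0$, $n_S>0$, and "$w_S/n_S$ is a target of shape $S$". In the zero-sum case, also add the zero-sum equations. After multiplication by $n_S$, all these conditions are homogeneous and linear. Accept if they have a real solution, which linear programming decides in polynomial time.

By Lemma 8, a game satisfying $\varphi$ yields an accepting guess. Conversely, a solvable system has a rational solution, and by scaling an integer one. Take $m$ guards and $n_S$ copies of the target $w_S/n_S$ for each $S$. This game satisfies $\varphi$ at some profile by Lemma 8.

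For hardness, map a Boolean formula $\theta(x_1,\dots,x_k)$ to $\theta(\mathsf E\,\mathrm{in}_1,\dots,\mathsf E\,\mathrm{in}_k)$. Any truth assignment is realized by a zero-sum game with one target of color $g$ for each true $x_g$ and one target of color $k+1$. ∎

The method of guessing truth values and then solving a linear system is familiar from probability logic (Fagin, Halpern, and Megiddo 1990). It applies here because we describe targets by their *inverse* payoff functions.

**Corollary 1.** *Modality $\mathsf A$ is not expressible through $\mathsf N$ and $\mathsf D$, even over zero-sum coverage games.*

*Proof.* Let $G$ be the zero-sum game with one guard and one target, where $\alpha(\xi)=1-\xi$. Let $G'$ have two guards and two copies of that target. Compare coverage $0$ in $G$ with coverage $(0,1)$ and an attack on the first target in $G'$. By Lemma 8 and homogeneity, these profiles agree on all of $\Phi(\mathsf N,\mathsf D)$. Only the second satisfies $\mathsf A(\alpha>0)$. ∎

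### 5.3 A Given Number of Guards

Now let $\varphi\in\Phi(\mathsf N,\mathsf A,\mathsf D)$.

**Lemma 9.** *Suppose that $\varphi$ is satisfiable in a game $G$ with $m$ guards. Then it is satisfiable in a game with $m$ guards whose targets form $|\varphi|^{O(1)}$ classes, each consisting of at most $m$ identical targets. Their vectors can be taken rational, of size polynomial in $|\varphi|+\log m$. If $G$ is zero-sum, the new game can be taken zero-sum.*

*Proof.* Choose a witness set $W$ of at most $|\varphi|+1$ strategies that includes the strategy of a profile satisfying $\varphi$. There are at most $(2|Q|+1)^2$ cells. For each $c\in W$ and each cell in its menu, select one target that produces this cell under $c$. Divide the unselected targets into *groups* by shape. There are polynomially many selected targets and groups.

*Step 1: averaging.* Obtain $G_1$ by replacing every vector in a group with the mean of that group. By convexity, shapes do not change.

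Every menu of $G_1$ occurs in $G$. To see this, take a feasible plan of $G_1$. Permute its values uniformly at random within each group, and read the result as a plan of $G$. This changes neither the menu nor whether an open piece is used. Since each $\lambda_{S,i}$ is affine, the expected cost in $G$ equals the original cost in $G_1$. Some permutation therefore costs no more, and it gives a feasible plan by Lemma 7.

Next take $c\in W$. In each group, lower all coverages into the first piece that $c$ uses in that group. No new cell appears, and the selected targets retain all the old cells. The resulting plan is constant on each group, so it has the same cost in $G$ and in $G_1$. By the proof of Lemma 7, the menu of $c$ is produced in $G_1$ by a strategy that is constant on each group.

*Step 2: merging.* Suppose that a group of $G_1$ has $n>m$ targets, with payoff functions $\alpha$ and $\delta$. Replace it with $m$ targets whose functions are $\xi\mapsto\alpha(\xi m/n)$ and $\xi\mapsto\delta(\xi m/n)$. Doing this for all such groups gives $G_2$.

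If a strategy of $G_1$ has constant value $\eta$ on the old group, then $n\eta\le m$. Coverage $n\eta/m\in[0,1]$ on each new target gives the same payoffs and the same total. Hence the menus of $W$ occur in $G_2$.

Conversely, let the new targets have coverages $\xi_1\le\dots\le\xi_m$. Give $m$ of the old targets the coverages $\xi_im/n$, and give each of the others $\xi_1m/n$. The set of payoff pairs is unchanged, and the total is
$$\frac mn\Big(\sum_i\xi_i+(n-m)\xi_1\Big)\le\sum_i\xi_i.$$
Thus every menu of $G_2$ occurs in $G_1$, and hence in $G$. By Lemma 2, $\varphi$ is satisfiable in $G_2$. Its classes are the groups and the individual selected targets. Both steps preserve the zero-sum condition.

*Step 3: small numbers.* Keep the sizes of the classes of $G_2$ and treat their vectors as unknowns. Require each to be a target of the same shape as in $G_2$, and to be zero-sum if $G$ is. For every plan, add its inequality from Lemma 7 or the negation, whichever holds in $G_2$.

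This solvable linear system has polynomially many unknowns, and each inequality has size polynomial in $|\varphi|+\log m$. Such a system has a rational solution of polynomial size, however many inequalities it contains (Schrijver 1986, Chapter 10; for strict inequalities, maximize a common slack bounded by 1). Every solution gives a game with the same menus as $G_2$, so Lemma 2 applies again. ∎

**Theorem 4.** *Given $\varphi\in\Phi(\mathsf N,\mathsf A,\mathsf D)$ and $m$ in binary, deciding whether $\varphi$ is satisfiable in a coverage game with $m$ guards is $\Sigma_2^p$-complete. Hardness holds for every fixed $m\ge1$, already for $\Phi(\mathsf N,\mathsf A)$. The same is true for zero-sum games.*

*Proof.* Guess a game as in Lemma 9, with class sizes in binary. Up to symmetry, a plan is described by how many targets of each class are assigned to each piece. Its feasibility and its menu can be computed from this description in polynomial time.

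The truth value of a subformula can be computed in polynomial time from the menu, the cell, and the list of its $\mathsf N$- and $\mathsf D$-subformulae that have witnesses. Working from smaller subformulae to larger ones, ask an NP oracle whether each has a witness. One last query asks whether some profile satisfies $\varphi$. This places the problem in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$.

For hardness, we reduce from the truth of Boolean sentences $\exists x_1\dots x_k\,\forall x_{k+1}\dots x_K\,\theta$ with $1\le k<K$, which is $\Sigma_2^p$-complete (Stockmeyer 1976). Let $X_g$ be $\mathsf E\,\mathrm{in}_g$ for $g\le k$, and $\exists_g(\alpha\le3g+1)$ for $g>k$. Consider
$$\mathsf N\Big(\bigvee_{g\le K}\mathrm{in}_g\Big)\wedge\mathsf E\Big(\bigwedge_{g>k}X_g\Big)\wedge\mathsf E\Big(\bigwedge_{g>k}\neg X_g\Big)\wedge\mathsf N\,\theta(X_1,\dots,X_K).$$
Suppose that this formula holds. The values of $X_1,\dots,X_k$ do not depend on the profile. For $g>k$, the value of $X_g$ depends only on the coverage of $T_g$, by Lemma 1. It is false at zero coverage, by the third conjunct and monotonicity. Start with the strategy supplied by the second conjunct and set the coverage of any chosen colors to zero. This realizes every assignment to $X_{k+1},\dots,X_K$, so the sentence is true.

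Conversely, choose values of $x_1,\dots,x_k$ that make the sentence true. Take one zero-sum target of the form (4), with mark $1/K$, for each color $g>k$ and for each $g\le k$ with $x_g$ true. The displayed formula holds in this game for every $m\ge1$. ∎

**Corollary 2.** *Satisfiability of $\Phi(\mathsf N,\mathsf A)$ in coverage games is r.e.-complete. No computable function of a satisfiable formula bounds the least number of guards needed to satisfy it.*

*Proof.* Run the algorithm of Theorem 4 for $m=1,2,\dots$ to recognize the satisfiable formulae. Hardness is Theorem 2. A computable bound would turn this search into a decision procedure. ∎

## 6 Games without Idle Guards

The proof of Lemma 8 lowers coverage, which may leave guards idle. We now show that this freedom is essential.

An *exact game* is defined as in Definition 2, except that $m<|T|$ and strategies must satisfy $\sum_tc_t=m$. Each target can still receive any coverage in $[0,1]$, so Lemma 1 remains true. The formula
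$$\mathrm{Can}(\psi):=\mathsf N\psi\vee\mathsf E\mathsf D\neg\psi$$
says that some strategy guarantees $\psi$.

Let $\mathrm{Frame}'$ be the conjunction of $\mathsf N(\mathrm{in}_1\vee\dots\vee\mathrm{in}_K)$ and, for every color $g$, the formulae
$$\mathsf E\,\mathrm{in}_g,\qquad\mathrm{Can}(\mathrm{in}_g\to\alpha=3g+2),\qquad\mathrm{Can}(\mathrm{in}_g\to\alpha<3g+1).$$
Suppose that it holds. Then each $T_g$ is nonempty, and each $t\in T_g$ has $\alpha_t(0)=3g+2$ and $3g\le\alpha_t(1)<3g+1$. Thus its mark $a_t$ lies in $[1/2,1)$. Define $n_g$ and $\sigma_g$ as before, and let $Z_g$ be the set of subset sums of the marks in $T_g$.

Imposing one of the following conditions on all targets of color $g$ allows exactly the listed total coverages of $T_g$.

| Condition | Possible totals |
|---|---|
| $\alpha=3g+2$ | $\{0\}$ |
| $\alpha=3g+1$ | $\{\sigma_g\}$ |
| $3g+1<\alpha<3g+2$ | $(0,\sigma_g)$ |
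| $\alpha\in\{3g+1,3g+2\}$ | $Z_g$ |
| none | $[0,n_g]$ |

Choose a condition $\psi_g$ for each color, using the first row by default. Then $\mathrm{Can}(\bigwedge_g(\mathrm{in}_g\to\psi_g))$ says that $m$ belongs to the sum of the corresponding sets. We use such formulae to impose three kinds of relation between distinct colors. Each use takes new slack colors $s$ and $s'$.

**(a)** To impose $\sigma_x=\sigma_z$ or $\sigma_x+\sigma_y=\sigma_z$, say that each side plus $\sigma_s$ equals $m$.

**(b)** To impose $n_g=\sigma_x$, say that
$$\sigma_x+\sigma_s=m,\qquad m\in[0,n_g]+\sigma_s,\qquad m\notin[0,n_g]+(0,\sigma_s).$$
Given the first statement, the other two mean $\sigma_x\le n_g$ and $n_g\le\sigma_x$.

**(c)** To impose that all marks in $T_g$ equal $\sigma_u$, first use (a) twice to introduce a color $w$ with $\sigma_w=2\sigma_u$. Then say that
$$\sigma_u+\sigma_s=m,\qquad m\notin Z_g+(0,\sigma_u)+\sigma_s,$$
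$$\sigma_w+\sigma_{s'}=m,\qquad m\notin Z_g+(0,\sigma_u)+\sigma_{s'}.$$
Given the equations, this means that $Z_g$ misses both $(0,\sigma_u)$ and $(\sigma_u,2\sigma_u)$. Each mark in $T_g$ belongs to $Z_g$ and satisfies $0<a_t<1\le2\sigma_u$, so it equals $\sigma_u$. Conversely, if all these marks equal $\sigma_u$, then $Z_g$ misses both intervals.

**Theorem 5.** *Satisfiability of $\Phi(\mathsf N,\mathsf D)$ is r.e.-hard, both in exact games and in zero-sum exact games.*

*Proof.* Take a system $\mathcal E$. By adding linear equations, assume that each equation $xy=z$ comes with unknowns $x'=x+1$ and $z'=y+z$. We conjoin $\mathrm{Frame}'$ with the following requirements.

- For each unknown $x$, take colors $x$ and $g_x$, and impose $n_{g_x}=\sigma_x$. Thus $\sigma_x$ is a positive integer.
- Translate $x=y$ and $x+y=z$ by (a).
- For $x=1$, take a new color $u$. Require that $\sigma_{g_x}=\sigma_u$ and that all marks of color $g_x$ equal $\sigma_u$. This forces $n_{g_x}=1$.
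- For $xy=z$, take new colors $g,h,u$. Require that all marks of colors $g$ and $h$ equal $\sigma_u$, and that $n_g=\sigma_{x'}$, $\sigma_g=\sigma_x$, $n_h=\sigma_{z'}$, and $\sigma_h=\sigma_z$.

The last item gives
$$\frac{\sigma_x}{\sigma_x+1}=\sigma_u=\frac{\sigma_z}{\sigma_y+\sigma_z},$$
and hence $\sigma_z=\sigma_x\sigma_y$. Every exact game satisfying the formula therefore yields a solution of $\mathcal E$.

Conversely, take a solution. A target of color $g$ with mark $a\in[1/2,1)$ is given by $\alpha(\xi)=3g+2-\xi/a$ and $\delta=-\alpha$. Give color $g_x$ exactly $x$ targets with mark $1/2$. For $xy=z$, give colors $g$ and $h$ respectively $x+1$ and $y+z$ targets with mark $x/(x+1)$. Every other non-slack color needs only a prescribed sum $\sigma\ge1/2$. It is realized by $\lfloor\sigma\rfloor+1$ equal marks, which lie in $[1/2,1)$.

Each slack color needs a sum $m-b$, where $b>0$ is already determined. Choose an integer $m$ greater than twice every such $b$ and greater than the number of non-slack targets. Realize the slack sums in the same way, so that each slack color has more than $m/2$ targets.

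By repeating a requirement, we may assume that there are at least three slack colors. Then more than $m$ targets lie outside any one color, so any color can be left uncovered. Also $\sigma_g<m<|T|$ for every $g$, so any color can be covered beyond its marks by a strategy of total exactly $m$. Hence $\mathrm{Frame}'$ holds, and the other requirements hold by (a)–(c). ∎

Naumov and Tao (2020, Lemma 1) show that $\mathsf D\psi$ is equivalent to $\psi\wedge\neg\mathsf N(\neg\psi\to\mathsf A\neg\psi)$ in every abstract game. Thus Theorem 5 holds for $\Phi(\mathsf N,\mathsf A)$ as well. Over exact games, neither language has an r.e. set of valid formulae.

## 7 Conclusion

Once the defender has all mixed strategies, statements about who is to blame for an expected payoff can encode arbitrary Diophantine equations. The known axioms still give all valid schemes for coverage games, but no effective system gives all valid statements. If guards may be idle, decidability returns when we either omit the attacker's modality or specify the number of guards. If guards may not be idle, omitting the attacker's modality is not enough.

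We leave two questions open. One is to find a natural complete system for the decidable language $\Phi(\mathsf N,\mathsf D)$ over coverage games. The other is whether Theorem 4 holds for exact games, since our proof of it lowers coverage.
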